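# When does a formal posterior have an admissible version?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrence of Eaton's Markov chain makes the posterior mean of every bounded function almost admissible. We ask when a version of the posterior can be chosen so that all these means are admissible. For location models on $\mathbb R^d$, with an arbitrary error law and any prior having a positive density, we show that this forces the conditional error laws, given the ancillary statistic, to have densities on cosets of countably many Lie subgroups. For the flat prior on the line and integrable errors, we obtain a necessary and sufficient condition. If the errors have finite support, the condition is that the differences of the support points span at most two dimensions over the rationals. The main tool is the family of closed sets of Eaton's chain started at a single point.

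## 1. Introduction

Let $\{P_\theta:\theta\in\Theta\}$ be a statistical model on $\mathsf X$, both spaces being Polish. Let $\nu$ be a $\sigma$-finite prior whose marginal $M=\int P_\theta\,\nu(d\theta)$ is $\sigma$-finite. A *version* of the formal posterior is a Markov kernel $Q$ with $Q(d\theta|x)M(dx)=P_\theta(dx)\nu(d\theta)$. Any two versions agree outside an $M$-null set. For a bounded Borel function $\gamma:\Theta\to\mathbb R$ and a Borel estimator $\delta$, write

$$\hat\gamma(x)=\int\gamma(\theta)Q(d\theta|x),\qquad r(\delta,\theta)=\int(\delta(x)-\gamma(\theta))^2P_\theta(dx).$$

The estimator $\hat\gamma$ is *almost admissible* if no estimator has risk that is nowhere larger and is smaller on a set of positive $\nu$-measure. If this holds for all bounded $\gamma$, the prior is *strongly admissible*. Eaton [6] proved that this is so whenever the chain with kernel

$$R(\theta,d\eta)=\int Q(d\eta|x)P_\theta(dx)$$

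is locally $\nu$-recurrent, meaning that it returns almost surely to each set of finite positive measure from almost every point of that set. We study the stronger property that allows no exceptional parameters.

**Definition 1.** *A version $Q$ is* admissible *if, for every bounded Borel $\gamma$, no estimator $\delta$ satisfies $r(\delta,\theta)\le r(\hat\gamma,\theta)$ for all $\theta$ with strict inequality for some $\theta$.*

The two properties are related by the identity

$$r\Big(\frac{\delta+\hat\gamma}2,\theta\Big)=\frac{r(\delta,\theta)+r(\hat\gamma,\theta)}2-\frac14\int(\delta-\hat\gamma)^2dP_\theta. \tag{1}$$

It shows that an estimator at least as good as an almost admissible $\hat\gamma$ equals $\hat\gamma$ $M$-a.e. So the properties coincide if $P_\theta\ll M$ for all $\theta$.

Otherwise the version matters. Hobert, Tan and Liu [8] determined when all versions of $R$ are irreducible, and described how one irreducible version can be used to establish strong admissibility. Their second example is a uniform sample on $[0,\theta)$, in one variant of which $P_0$ is the point mass at the origin. An admissible version must then have $Q(\{0\}|0)=1$, since otherwise the estimator of $1_{\{0\}}$ can be improved at $x=0$. This makes $0$ absorbing. Thus the irreducible versions that certify the prior are themselves inadmissible, and one is led to ask whether an admissible version need exist at all.

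We take up this question for location models. Let $\Theta=\mathbb R^d$ and $\mathsf X=\mathsf A\times\mathbb R^d$, and let $P_\theta$ be the law of

$$X=(A,\theta+Z),\qquad (A,Z)\sim\alpha(da)\mu_a(dz), \tag{2}$$

where $\alpha$ is any probability measure and $\mu$ is any Markov kernel. A sample $\theta+Z_1,\dots,\theta+Z_n$ has this form with $Z=Z_1$ and $A=(Z_i-Z_1)_{i\ge2}$. Lebesgue measure is denoted by $\lambda$.

A *Lie subgroup* of $\mathbb R^d$ is a set $H=V+\Gamma$, with $V$ a linear subspace and $\Gamma$ a countable subgroup. It need not be topologically closed. Its Haar measure $\lambda_H$ is the sum of the Lebesgue measures on the cosets of $V$ in $H$, and is counting measure if $V=\{0\}$.

**Theorem 1.** *In model (2), let $\nu$ be a proper or improper prior equivalent to $\lambda$, with $\sigma$-finite marginal. If the posterior has an admissible version, then there are Lie subgroups $H_1,H_2,\dots$ such that, for $\alpha$-a.e. $a$, a translate of $\mu_a$ is absolutely continuous with respect to some $\lambda_{H_i}$.*

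On the line, almost every $\mu_a$ must therefore either have a density or be carried by a coset of one fixed countable group. Singular continuous laws are excluded, as are all mixtures of types. For the flat prior on the line, Theorem 3 completes this to a necessary and sufficient condition. We do not prove a general converse for $d\ge2$.

The closest earlier work concerns estimation of $\theta$ itself. Stein [12] proved almost admissibility of Pitman's estimator on the line under a moment condition, and admissibility in the absolutely continuous case. Blackwell [1] proved admissibility for bounded integer-valued errors and gave discrete examples in which the best invariant estimator is inadmissible. Following Brown's [2] link between admissibility and recurrence, the Markov chain criteria in [6, 7, 11] treat general models, but conclude almost admissibility. Duanmu, Roy and Schrittesser [4] characterize admissible rules abstractly through nonstandard priors. We know of no earlier result determining which error laws permit the passage from almost admissibility to admissibility.

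Section 2 proves a result about symmetric random walks. Section 3 applies it to Eaton's chain, and Section 4 gives examples. One construction is deferred to the Appendix.

## 2. Closed sets of a symmetric random walk

Let $\rho$ be a symmetric probability measure on $\mathbb R^d$, and put

$$\sigma=\sum_{j\ge0}2^{-j-1}\rho^{*j}.$$

Then $\sigma(\{0\})>0$, $\sigma*\rho\le2\sigma$ and $\sigma*\sigma\ll\sigma$. In [8], a non-empty set is *closed* if the chain cannot leave it. We need a variant that ignores sets the walk from the origin does not visit.

**Definition 2.** *A Borel set $C$ is* almost closed *if $\rho(C-s)=1$ for $\sigma$-a.e. $s\in C$.*

The next result is in the spirit of Taylor's critical point theorem [13], which locates group algebras inside convolution measure algebras. Weak* limits of the kind used below are also familiar from that theory. Our proof is direct, apart from two classical facts.

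- *Mackey's theorem* [9, Theorem 7.1]. A standard Borel group with a quasi-invariant probability measure has a locally compact, second countable group topology with the same Borel sets, and the measure is equivalent to Haar measure.
- *The principal structure theorem.* Every locally compact abelian group has an open subgroup isomorphic to the product of some $\mathbb R^k$ and a compact group.

**Theorem 2.** *Let $\rho_1$ be a symmetric probability measure with $\rho_1\le K\rho$ for some constant $K$. Let $S_j=T_1+\dots+T_j$, where the $T_i$ are independent with law $\rho_1$. Suppose that, for each almost closed $C$, the probabilities $\Pr(S_j\in C)$, $j\ge1$, are all $0$ or all $1$. Then $\rho_1\ll\lambda_H$ for a Lie subgroup $H$.*

**Proof.** If $u$ is bounded and Borel, and $u(s+t)\le u(s)$ for $\sigma\times\rho$-a.e. $(s,t)$, then every set $\{u\le c\}$ is almost closed. Hence there is a constant $c$ such that

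$$u(S_j)=c\quad\text{a.s. for all }j\ge1. \tag{3}$$

Define

$$k_n(s)=\int e^{-2^n|s-w|}\sigma(dw),\qquad L_n=\log k_n .$$

Symmetry of $\rho$ and $\sigma*\rho\le2\sigma$ give $\int k_n(s+t)\rho(dt)\le2k_n(s)$. Therefore

$$\int\big(L_n(s+t)-L_n(s)\big)^+\rho(dt)\le2\quad\text{for all }s,n. \tag{4}$$

*Step 1: tightness.* Let $c_n$ be a median of $L_n(S_1)$. We claim that $\{L_n(S_j)-c_n\}_n$ is tight for each $j\ge1$. If not, there are $\varepsilon>0$ and, along a subsequence, numbers $b_n\to\infty$ such that

$$u_n=\max\{-1,\min\{1,(L_n-c_n)/b_n\}\}$$

satisfies $E|u_n(S_j)|\ge\varepsilon$. Pass to a further subsequence along which $u_n\to u$ weak* in $L^\infty(\sigma)$.

Under $\sigma\times\rho$, both $s$ and $s+t$ have laws dominated by $\sigma$. So $u_n(s+t)-u_n(s)$ converges weak* to $u(s+t)-u(s)$, which is nonpositive a.e. by (4). By (3), $Eu_n(S_i)$ has the same limit for every $i\ge1$. By (4), $E(u_n(S_{i+1})-u_n(S_i))^+\le2K/b_n$. Together these give

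$$E|u_n(S_{i+1})-u_n(S_i)|\to0\qquad(i\ge1). \tag{5}$$

Since $S_2$ is symmetric in $T_1$ and $T_2$, it follows that $E|u_n(T_1)-u_n(T_2)|\to0$. These two variables are independent and $0$ is a median of the first, so

$$E|u_n(T_1)|\le E|u_n(T_1)-u_n(T_2)|\to0.$$

Now (5) gives $E|u_n(S_j)|\to0$, a contradiction.

*Step 2: absolute continuity of translates.* Fix $j\ge1$, and let $\kappa_t$ be the law of $t+S_j$. Let $J_n(s)$ be the dyadic cube of side $2^{-n}$ containing $s$. Since $\rho_1^{*j}\le K^j2^{j+1}\sigma$,

$$\kappa_t(J_n(s))\le K^j2^{j+1}e^{\sqrt d}\,k_n(s-t).$$

The sum of $\sup_Jk_n$ over all dyadic cubes $J$ of side $2^{-n}$ is at most a constant $K_d$ depending only on $d$. Hence

$$\sigma\{s:k_n(s)>b\,\sigma(J_n(s))\}\le K_d/b\qquad(b>0).$$

It follows that the variables

$$\Lambda_n=\frac{\kappa_{T_{j+1}}(J_n(S_{j+1}))}{\sigma(J_n(S_{j+1}))}
\le K^j2^{j+1}e^{\sqrt d}\,\frac{k_n(S_j)}{k_n(S_{j+1})}\cdot\frac{k_n(S_{j+1})}{\sigma(J_n(S_{j+1}))}$$

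are tight, the first ratio on the right being tight by Step 1. Thus $\Pr(\Lambda_n\to\infty)=0$.

Given $T_{j+1}=t$, the law of $S_{j+1}$ is $\kappa_t$. By the martingale differentiation theorem, $\kappa_t(J_n(s))/\sigma(J_n(s))\to\infty$ almost everywhere with respect to the $\sigma$-singular part of $\kappa_t$. Consequently $\kappa_t\ll\sigma$ for $\rho_1$-a.e. $t$.

*Step 3: the group.* Put $\sigma_1=\sum_{j\ge1}2^{-j}\rho_1^{*j}$. Since $\int\kappa_t\,\rho_1(dt)\ll\sigma_1$, almost every $\kappa_t$ vanishes on $\{d\sigma_1/d\sigma=0\}$. Step 2 therefore gives $\kappa_t\ll\sigma_1$. Summing over $j$ and using symmetry of $\rho_1$, we find that $\rho_1$ is carried by

$$H=\{t:\sigma_1(\cdot-t)\text{ is equivalent to }\sigma_1\}.$$

This is a subgroup, and it is Borel because Lebesgue decomposition is measurable [5]. So $\sigma_1$ is a quasi-invariant probability measure on $H$, and Mackey's theorem applies.

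In the resulting topology, the inclusion $H\to\mathbb R^d$ is a Borel homomorphism, hence continuous. In particular, $H$ has no nontrivial compact subgroup, so it has an open subgroup isomorphic to $\mathbb R^k$. This subgroup is a linear subspace of $\mathbb R^d$, and it has countable index in $H$. Thus $H$ is a Lie subgroup and $\rho_1\ll\sigma_1\ll\lambda_H$. □

## 3. Conditions for the existence of an admissible version

The following proposition holds in every model. It allows risks to be compared only at parameters that Eaton's chain visits from one starting point. For bounded Borel $\gamma$ and Borel $N\subset\mathsf X$, the reduction in risk from replacing $\hat\gamma$ by $0$ on $N$ is

$$\Delta(\theta)=\int_N\hat\gamma(x)\big(\hat\gamma(x)-2\gamma(\theta)\big)P_\theta(dx).$$

**Proposition 1.** *Let $Q$ be admissible and let $\theta_0\in\Theta$. If $\Delta\ge0$ almost everywhere with respect to $R^j(\theta_0,\cdot)$ for every $j\ge0$, then $\Delta(\theta_0)=0$.*

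**Proof.** The set

$$C=\{\theta:R^j(\theta,\{\Delta\ge0\})=1\text{ for all }j\ge0\}$$

is closed and contains $\theta_0$. Replace $\gamma$ by $\gamma1_C$, and call the new risk reduction $\Delta'$. For $\theta\in C$, we have $Q(C|x)=1$ for $P_\theta$-a.e. $x$, so $\Delta'(\theta)=\Delta(\theta)\ge0$. For $\theta\notin C$, the new estimand vanishes, so $\Delta'(\theta)\ge0$. Admissibility forces $\Delta'\equiv0$. □

We return to model (2). For $\nu=\lambda$, the marginal is $\alpha\times\lambda$. *Pitman's version* $Q^*(\cdot|a,y)$ is the law of $y-Z'$ with $Z'\sim\mu_a$. Its Eaton chain is the symmetric random walk with step

$$T=Z-Z',$$

where, given $A$, the variables $Z$ and $Z'$ are independent with law $\mu_A$. From now on $\rho$ is the law of $T$, and $\sigma$ is as in Section 2.

**Proof of Theorem 1.** Let $Q$ be admissible, and let $g>0$ be the prior density. Outside a Borel $\alpha\times\lambda$-null set $N_0$, the measure $Q(d\theta|x)$ is proportional to $g(\theta)Q^*(d\theta|x)$, so it has the same null sets as $Q^*(\cdot|x)$. By Fubini's theorem, some $\theta_0$ satisfies $P_{\theta_0+s}(N_0)=0$ for $\sigma$-a.e. $s$. Translating the whole problem, we may assume $\theta_0=0$.

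Then $R(\theta,\cdot)$ is equivalent to the law of $\theta+T$ for $\sigma$-a.e. $\theta$. By induction, $R^j(0,\cdot)$ is equivalent to $\rho^{*j}$. Proposition 1 becomes

$$\Delta\ge0\ \ \sigma\text{-a.e.}\quad\Longrightarrow\quad\Delta(0)=0. \tag{6}$$

*Step 1: the ancillary statistic determines membership in almost closed sets.* Let $C$ be almost closed. We claim that $Q(C|x)\in\{0,1\}$ for $P_0$-a.e. $x$. If $0\in C$, this holds because $R(0,C)=1$. Otherwise, take $\gamma=1_C$ and $N=\{\hat\gamma<1\}$. For $\sigma$-a.e. $\theta\in C$ we have $P_\theta(N)=0$. For $\theta\notin C$ we have $\Delta(\theta)=\int_N\hat\gamma^2dP_\theta\ge0$. The claim follows from (6).

Thus $1_C(Z-Z')$ is a.s. a function of $(A,Z)$. Since $-C$ is also almost closed, it is likewise a.s. a function of $(A,Z')$. By conditional independence, it is a.s. a function of $A$.

Choose almost closed sets $C_1,C_2,\dots$ whose indicators are $L^1(\sigma)$-dense among the indicators of all almost closed sets. Define

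$$\tau(\theta)=(1_{C_i}(\theta))_{i\ge1}\in\{0,1\}^{\mathbb N}.$$

Every almost closed set agrees $\sigma$-a.e. with a $\tau$-measurable set. Moreover, $\tau(T)=\xi(A)$ a.s. for a Borel map $\xi$. Let $\beta$ be the law of $\xi(A)$.

*Step 2: a reduced problem.* Let $S,S'$ be independent with law $\sigma$, and put $Y=1_{C_i}(S+S')$. Because $\sigma*\sigma\ll\sigma$, the set $C_i-s'$ is almost closed for $\sigma$-a.e. $s'$. Hence $Y=E[Y|\tau(S),S']$, and similarly $Y=E[Y|S,\tau(S')]$. Composing these conditional expectations and using independence gives $Y=E[Y|\tau(S),\tau(S')]$. So there is a Borel binary operation $\oplus$ on $\{0,1\}^{\mathbb N}$ with

$$\tau(S+S')=\tau(S)\oplus\tau(S')\quad\text{a.s.} \tag{7}$$

This remains true for any independent $S,S'$ with laws dominated by $\sigma$. In particular, $\oplus$ is associative on $\beta^3$-a.e. triple, and $\tau(0)\oplus w=w$ for $\beta$-a.e. $w$. Also, for $\sigma$-a.e. $\theta$ and $P_\theta$-a.e. $(a,y)$, the posterior $Q(\cdot|a,y)$ is carried by $\{\tau=\tau(\theta)\oplus\xi(a)\}$.

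Put $D_v=\{w:v\oplus w=w\}$. For bounded Borel $f$, take

$$\gamma=f\circ\tau,\qquad N=\{(a,y):Q(\{\tau=\xi(a)\}|a,y)=1\}.$$

Then, for $\sigma$-a.e. $\theta$,

$$\Delta(\theta)=\int_{D_{\tau(\theta)}}f(w)\big(f(w)-2f(\tau(\theta))\big)\beta(dw).$$

We deduce that *no bounded Borel $f$ with $f(\tau(0))=0$ and $\int f^2d\beta>0$ can satisfy*

$$2f(v)\int_{D_v}f\,d\beta\le\int_{D_v}f^2\,d\beta\quad\text{for }\beta\text{-a.e. }v. \tag{8}$$

Indeed, setting $f=0$ on the exceptional set would make the inequality hold for every $v$. Then $\Delta\ge0$ $\sigma$-a.e. and $\Delta(0)=\int f^2d\beta>0$, contrary to (6).

*Step 3: $\beta$ is purely atomic.* Suppose not. The map $v\mapsto1_{D_v}$ is Borel into the separable Banach space $L^1(\beta)$, so its law is tight. We can thus choose a Borel set $G$ with $\beta(G)>0$, containing neither $\tau(0)$ nor any atom of $\beta$, such that $\{1_{D_v}:v\in G\}$ is totally bounded.

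Let $m(v)=\beta(D_v\cap G)$. For almost every triple with $w\in D_v$ and $w'\in D_w$, associativity gives

$$v\oplus w'=v\oplus(w\oplus w')=(v\oplus w)\oplus w'=w'.$$

Therefore, for $\beta$-a.e. $v$,

$$m(w)\le m(v)\quad\text{for }\beta\text{-a.e. }w\in D_v. \tag{9}$$

The indicator of $G\cap\{m=0\}$ satisfies (8), so this set is null. Partition the rest of $G$ into

$$G_j=\{v\in G:2^{-j-1}<m(v)\le2^{-j}\},\qquad j\ge0.$$

For each $j$, take a finite $2^{-j-3}$-net of $\{1_{D_v}:v\in G\}$. The sets in this net cut $G_j$ into finitely many cells. Divide each cell into two parts of equal measure, and let $f$ be $1$ on one part and $-1$ on the other. Put $f=0$ outside $\bigcup_jG_j$. Then

$$\Big|\int_{D_v\cap G_j}f\,d\beta\Big|\le2^{-j-3}\qquad(v\in G,\ j\ge0).$$

For almost every $v\in G_j$, (9) shows that $D_v\cap G_i$ is null when $i<j$. Hence

$$2\Big|\int_{D_v}f\,d\beta\Big|\le2\sum_{i\ge j}2^{-i-3}=2^{-j-1}<m(v)=\int_{D_v}f^2d\beta.$$

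So $f$ satisfies (8), which is impossible.

*Step 4: each atom gives a group.* Fix an atom $v$ of $\beta$. Then $v\oplus v=v$. For $v=\tau(0)$, this follows from Step 2. For any other atom, its failure would make $f=1_{\{v\}}$ satisfy (8).

Let $\rho_1$ be the law of $T$ given $\xi(A)=v$. It is symmetric and at most $\rho/\beta(\{v\})$. By (7), its partial sums satisfy $\tau(S_j)=v$ a.s. for every $j\ge1$. Since almost closed sets are $\tau$-measurable up to $\sigma$-null sets, Theorem 2 gives a Lie subgroup $H$ with $\rho_1\ll\lambda_H$.

*Step 5: from $T$ to $Z$.* On $\{\xi(A)=v\}$ we have $Z-Z'\in H$ a.s. Represent $Z'$ as a Borel function of $A$ and an independent uniform variable, and fix a typical value of that variable. This gives a Borel function $z$ with $\mu_a(z(a)+H)=1$ for almost every $a$ with $\xi(a)=v$.

By measurable Lebesgue decomposition [5], there is a Borel set $N\subset\{\xi=v\}\times\mathbb R^d$ whose sections satisfy $\lambda_H(N_a-z(a))=0$ and carry the part of $\mu_a$ singular to $\lambda_H(\cdot-z(a))$. Since $\lambda_H$ is invariant under $H$,

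$$\int P_\theta(N)\lambda_H(d\theta)=E\,\lambda_H(N_A-Z)=0.$$

So $B=\{\theta:P_\theta(N)=0\}$ has $\rho_1(B)=1$.

Take $\gamma=1_B$ with this $N$. Then $\Delta=0$ on $B$ and $\Delta\ge0$ off $B$. Also $\hat\gamma=1$ $P_0$-a.e. on $N$. If $P_0(N)>0$, then $\gamma(0)=0$ and $\Delta(0)=P_0(N)>0$, contrary to (6). The singular parts therefore vanish. Since $\beta$ has countably many atoms, the proof is complete. □

For a single observation, irreducibility leaves only one possible group.

**Corollary 1.** *In the setting of Theorem 1, suppose that $A$ is constant and that some version of $R$ is $\nu$-irreducible. An admissible version exists if and only if $Z$ has a Lebesgue density and $\nu$ is strongly admissible.*

**Proof.** If $Z$ has a density, all $P_\theta$ are dominated by $M$, and (1) applies. If it has none and an admissible version exists, Theorem 1 shows that $\rho$ is carried by a proper Lie subgroup $H$. Such a subgroup is $\lambda$-null. As at the start of the preceding proof, every version then has a point $\theta_0$ with $R^j(\theta_0,\theta_0+H)=1$ for all $j$. So every version is reducible. □

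Now let $d=1$ and $\nu=\lambda$. Put $\mathsf A_c=\{a:\mu_a\ll\lambda\}$ and $\mathsf A_s=\mathsf A\setminus\mathsf A_c$.

**Definition 3.** *For a countable subgroup $\Gamma\subset\mathbb R$, the model is* $\Gamma$-pure *if $\mu_a$ is carried by a coset of $\Gamma$ for $\alpha$-a.e. $a\in\mathsf A_s$.*

In a $\Gamma$-pure model, subtracting a Borel function of $A$ from $Z$ lets us assume $\mu_a(\Gamma)=1$ a.e. on $\mathsf A_s$. The *discrete submodel* is obtained by conditioning on $A\in\mathsf A_s$ and restricting $\theta$ to $\Gamma$. With counting measure as prior, it is dominated by its marginal and has posterior $Q^*$. Conditions on this submodel are regarded as void if $\alpha(\mathsf A_s)=0$.

**Theorem 3.** *Let $d=1$ and $\nu=\lambda$. Suppose either that $E|T|<\infty$, or that $\lambda$ is strongly admissible when $Q^*$ is used. The following are equivalent:*

1. *some version of the posterior is admissible;*
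2. *Pitman's version $Q^*$ is admissible;*
3. *the model is $\Gamma$-pure for some $\Gamma$, and counting measure on $\Gamma$ is strongly admissible in the discrete submodel.*

**Proof.** Clearly 2 implies 1.

Suppose that $Q$ is admissible. The Lie subgroups of $\mathbb R$ are $\mathbb R$ and the countable subgroups. By Theorem 1, the model is $\Gamma$-pure, with $\Gamma$ generated by the countable $H_i$. Choose $\theta_0$ such that $Q=Q^*$ $P_\theta$-a.e. for every $\theta\in\theta_0+\Gamma$. Almost every $\theta_0$ will do.

Suppose a posterior mean in the discrete submodel could be improved. Translate its estimand to $\theta_0+\Gamma$, extend it by zero, and make the corresponding improvement on $\mathsf A_s\times(\theta_0+\Gamma)$. This set is $P_\theta$-null for every $\theta\notin\theta_0+\Gamma$, so we obtain an improvement in the full model. Thus 1 implies 3.

Now assume 3, use $Q^*$, and suppose $r(\delta,\cdot)\le r(\hat\gamma,\cdot)$. We first show that

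$$\delta=\hat\gamma\quad P_\theta\text{-a.e. on }\mathsf A_c\times\mathbb R,\text{ for every }\theta. \tag{10}$$

We may assume $\alpha(\mathsf A_c)>0$, so that $\rho$ has an absolutely continuous component. A symmetric walk on the line whose step is integrable and has such a component is Harris recurrent with respect to $\lambda$ [10, Chapter 3]. By Eaton's theorem, $\lambda$ is therefore strongly admissible under either hypothesis. By (1), $\delta=\hat\gamma$ $M$-a.e. Every $P_\theta$ is dominated by $M$ on $\mathsf A_c\times\mathbb R$, which proves (10).

It follows that $\delta$ is at least as good as $\hat\gamma$ conditionally on $A\in\mathsf A_s$, for every $\theta$. On each coset of $\Gamma$, this conditional problem is a translate of the discrete submodel. Its strong admissibility and (1) give $\delta=\hat\gamma$ $P_\theta$-a.e. for every $\theta$ in the coset. So the two risks are identical. □

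*Remark 1.* Strong admissibility is necessary for admissibility of $Q^*$. Hence, with no moment assumption, $Q^*$ is admissible exactly when it makes $\lambda$ strongly admissible and condition 3 holds.

The second half of condition 3 concerns a dominated model with a countable parameter space. By Eaton's theorem, it holds if the walk on $\Gamma$ with step distributed as $T$ given $A\in\mathsf A_s$ is recurrent. For finitely supported errors we can decide it completely.

**Theorem 4.** *Observe $\theta+Z_1,\dots,\theta+Z_n$, where the $Z_i$ are i.i.d. with finite support $F\subset\mathbb R$, and let $\nu=\lambda$. An admissible version exists if and only if $F-F$ spans a space of dimension at most two over $\mathbb Q$.*

**Proof.** The group $\Gamma$ generated by $F-F$ is isomorphic to $\mathbb Z^q$, where $q$ is the stated dimension. The model is $\Gamma$-pure. If $q\le2$, Eaton's chain for the discrete submodel is a symmetric walk on $\mathbb Z^q$ with bounded steps. It is recurrent, so Theorem 3 applies.

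Let $q\ge3$. The event $A=0$, that all observations are equal, has positive probability, and $\mu_0$ has support $F$. Proposition 2 in the Appendix gives a bounded estimand on $\Gamma$ whose posterior mean can be improved by a change on this event. As in the proof that 1 implies 3, this improvement transfers to any version in the full model. □

## 4. Examples

**Example 1.** We perturb the first example of [8]. Take the flat prior and $n$ independent errors, each equal to a constant $c$ with probability $\varepsilon\in(0,1)$ and otherwise uniform on $(0,1)$. The uniform components overlap for nearby parameters, so the argument in [8] shows that all versions of $R$ are irreducible. The walk is Harris recurrent, so the prior is strongly admissible. Nevertheless, *an admissible version exists if and only if $n\ge2$ and $c\notin(-1,2)$.*

For $n=1$, the error law is not pure. Let $n\ge2$ and $-1<c<2$. When only the first error equals $c$, the statistic $A$ has a positive density on $(-c,1-c)^{n-1}$. When no error equals $c$, it has a positive density on the set where $0,a_2,\dots,a_n$ have range less than one. These open sets intersect. Almost everywhere on their intersection, $\mu_a$ has both an atom and an absolutely continuous part, so Theorem 1 excludes an admissible version.

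If $n\ge2$ and $c\notin(-1,2)$, the differences almost surely reveal which errors equal $c$. Two or more such errors produce a tie. Exactly one produces a range greater than one, with that observation at a known end. Hence $\mu_a$ is a point mass or a uniform law, and Theorem 3 applies with $\Gamma=\{0\}$.

**Example 2.** Let the errors be i.i.d. copies of the Cantor variable $\sum_k2\epsilon_k3^{-k}$, where the $\epsilon_k$ are independent fair bits. Balanced ternary expansions are unique outside a countable set, so $A$ almost surely reveals exactly the differences between corresponding bits of the errors. At infinitely many positions all $n$ bits agree. Given $A$, the common bits at these positions remain independent and fair.

Thus almost every $\mu_a$ is singular continuous. By Theorem 1, no version is admissible at any sample size, even under a standard normal prior.

**Example 3.** Under the flat prior, i.i.d. errors with support $\{0,1,\sqrt2\}$ give an admissible version, while those with support $\{0,1,\sqrt2,\sqrt3\}$ do not.

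The requirement of a common group also matters. Let $A$ be uniform on $(0,1)$ and $Z=\pm A$ with an independent fair sign. For each fixed $a$, Pitman's version is admissible in the conditional model, by Theorem 4. But no countable group contains $2a$ for almost every $a$, so the full model has no admissible version.

## Appendix: On finitely supported errors

**Proposition 2.** *Let $p$ be a probability mass function on $\mathbb Z^q$ with finite support $F$, and suppose that $F-F$ contains three linearly independent vectors. Counting measure is not strongly admissible for the model $p(x-\theta)$.*

We use the classical device of placing a transient tree in $\mathbb Z^3$; see Doyle and Snell [3]. We then send a current along it, allowing some conductances to be negative so that the potential, and hence the estimand, stays bounded.

**Proof.** *The tree.* In a vertical lattice plane, start from the points $(i,0)$, $0\le i<k$. Join $(i,0)$ vertically to $(i,k-i)$, then horizontally to $(2i+1,k-i)$. From each of $(2i,k-i)$ and $(2i+1,k-i)$, continue vertically to height $k+1$. These $k$ forks are disjoint, and they double the row in $O(k)$ steps.

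Start from one point of $\mathbb Z^3$ and apply this construction in parallel planes, alternating between the two horizontal directions. We obtain a rooted tree in which each vertex has one or two children. Give the root weight $1$, and divide the weight $I_u$ of each vertex $u$ equally among its children. Passing from the $2^j\times2^j$ array to the next square array takes $O(2^j)$ steps, at weights at most $4^{-j}$. Hence

$$\text{the sums }\textstyle\sum I_u\text{ along rays from the root are uniformly bounded.} \tag{11}$$

*Blocks.* Call distinct $x,x'\in\mathbb Z^q$ adjacent if $x-x'\in F-F$. Choose independent $e_1,e_2,e_3\in F-F$, and replace each by its largest positive integer multiple in $F-F$. Fix a large integer $L$. For a tree vertex $u=(u_1,u_2,u_3)$, let the block $B_u$ consist of the points

$$(2L+1)(u_1e_1+u_2e_2+u_3e_3)\pm ke_i,\qquad0\le k\le L,$$

for those signed directions in which $u$ has a tree edge. Blocks are connected and of bounded size. For large $L$, blocks of neighbouring tree vertices are joined by exactly one adjacent pair, which we call a *link*, and there are no other adjacencies between blocks. Consequently, the block points in any set $\theta+F$ either lie in one block or form a link.

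*Conductances.* Put $\Lambda=4/\min_Fp$. Let $h$ vanish off the blocks and be constant on each $B_u$, with value $I_u$ or $-\Lambda I_u$. The signs will be chosen below. Set $w(\theta)=\sum_xp(x-\theta)h(x)$. When this sum has terms of both signs, the negative term is at least twice the positive one in size. Thus

$$|w(\theta)|\ge\tfrac13\sum_xp(x-\theta)|h(x)|. \tag{12}$$

For adjacent block points, define

$$c(x,x')=h(x)h(x')\sum_{\theta:\,x,x'\in\theta+F}\frac{p(x-\theta)p(x'-\theta)}{w(\theta)}.$$

The terms of this sum have a common sign. So $|c(x,x')|\ge\kappa I_u$ for $x\in B_u$, with $\kappa>0$ independent of $u$ and of the signs. If $h(x)$ and $h(x')$ have the same sign, then $c(x,x')$ has that sign.

*A bounded potential.* We construct the signs and a bounded function $m$ on the blocks such that

$$\sum_{x'}c(x,x')\big(m(x)-m(x')\big)=\tfrac12h(x)^2. \tag{13}$$

Regard each summand as the current from $x$ to $x'$. Prescribe the current through the link entering $B_u$ to be $I_us_u$, where $s_{\rm root}=0$ and, for each child $u'$ of $u$,

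$$s_{u'}=s_u+\frac1{2I_u}\sum_{x\in B_u}h(x)^2.$$

These currents balance the total source in every block. By (11), the $s_u$ are bounded, whatever the signs.

Work outward from the root block, on which we take $h>0$ and normalize $m$ to vanish at the centre. Let $\ell_u$ be the value of $m$ at the parent's end of the link entering $B_u$, with $\ell_{\rm root}=0$. Choose $h>0$ on $B_u$ if $\ell_u\ge0$, and $h<0$ otherwise. The link current determines $m$ at the entry point. Equations (13), with the prescribed link currents, then determine $m$ on $B_u$, since this finite network is connected and its conductances have one sign. All currents are $O(I_u)$, so there is a constant $b$ with

$$|m-\ell_u|\le b\quad\text{on }B_u.$$

Suppose that $h>0$ on both $B_u$ and its parent. Then $m\le\ell_u$ at the entry point. By the maximum principle, the potential due to the through current $I_us_u$ is largest there. The remaining currents are $O(I_u^2)$ and produce potential differences $O(I_u)$. Hence $m\le\ell_u+O(I_u)$ on $B_u$. Similarly, $m\ge\ell_u-O(I_u)$ on $B_u$ if both signs are negative.

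Now consider a maximal run of constant sign along a ray. At its first vertex $|\ell_u|\le b$, and at its second $|\ell_u|\le2b$. After that, $|\ell_u|$ grows by at most $O(I_u)$ per step. By (11), $m$ is bounded.

*The improvement.* Define

$$\gamma(\theta)=\frac1{w(\theta)}\sum_xp(x-\theta)h(x)m(x)$$

when $\theta+F$ meets a block, and $\gamma(\theta)=0$ otherwise. By (12), $\gamma$ is bounded. Its posterior mean is $\hat\gamma(x)=\sum_\theta p(x-\theta)\gamma(\theta)$. Substitution shows that $h(x)(m(x)-\hat\gamma(x))$ equals the left side of (13). Therefore $m=\hat\gamma+h/2$ on the blocks, and for every $\theta$,

$$r(\hat\gamma+h,\theta)-r(\hat\gamma,\theta)=2\sum_xp(x-\theta)h(x)\big(m(x)-\gamma(\theta)\big)=0.$$

By (1), $\hat\gamma+h/2$ is nowhere worse than $\hat\gamma$, and is strictly better whenever $\theta+F$ meets a block. □

## References

[1] Blackwell, D. (1951). On the translation parameter problem for discrete variables. *Ann. Math. Statist.* **22** 393–399.

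[2] Brown, L.D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42** 855–903.

[3] Doyle, P.G. and Snell, J.L. (1984). *Random Walks and Electric Networks.* Mathematical Association of America.

[4] Duanmu, H., Roy, D.M. and Schrittesser, D. Admissibility is Bayes optimality with infinitesimals. arXiv:2112.14257.

[5] Dubins, L. and Freedman, D. (1964). Measurable sets of measures. *Pacific J. Math.* **14** 1211–1222.

[6] Eaton, M.L. (1992). A statistical diptych: admissible inferences—recurrence of symmetric Markov chains. *Ann. Statist.* **20** 1147–1179.

[7] Eaton, M.L., Hobert, J.P., Jones, G.L. and Lai, W.-L. Evaluation of formal posterior distributions via Markov chain arguments. arXiv:math/0701938.

[8] Hobert, J.P., Tan, A. and Liu, R. (2007). When is Eaton's Markov chain irreducible? arXiv:0709.0448.

[9] Mackey, G.W. (1957). Borel structure in groups and their duals. *Trans. Amer. Math. Soc.* **85** 134–165.

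[10] Revuz, D. (1984). *Markov Chains*, 2nd ed. North-Holland.

[11] Shea, B.P. and Jones, G.L. Evaluating default priors with a generalization of Eaton's Markov chain. arXiv:0912.4566.

[12] Stein, C. (1959). The admissibility of Pitman's estimator of a single location parameter. *Ann. Math. Statist.* **30** 970–979.

[13] Taylor, J.L. (1973). *Measure Algebras.* CBMS Regional Conference Series in Mathematics **16**. American Mathematical Society.
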